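# Bilevel Reinforcement Learning Without Learning the Response: Minimax Rates in Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of bilevel reinforcement learning estimate the upper gradient by first approximating the lower-level policy response. In a continuous state space, that step requires either a finite-dimensional model or a nonparametric number of samples. We show that it can be skipped. For a KL-regularized lower problem with any fixed regularization coefficient, we estimate the upper objective and its gradient with an error set by the *noiseless* approximation error of the critic. If the continuation values have bounded norm in a Hilbert feature space, then $\widetilde O(\varepsilon^{-1})$ samples give squared gradient norm $\varepsilon$, regardless of the width or spectrum of the features. If the dynamics are only $\beta$-Hölder on $[0,1]^D$, the cost is $\widetilde O(\varepsilon^{-\max\{1,D/2\beta\}})$, and an $\varepsilon$-globally optimal reward costs $\widetilde O(\varepsilon^{-\max\{2,D/\beta\}})$. We prove that no learner improves these exponents. Learning the response itself to squared error $\varepsilon$ takes $\Omega(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-1-D/2\beta})$ samples in the two models. The results cover episodic problems with no coverage condition and discounted problems with bounded transition densities.

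## 1 Introduction

In bilevel reinforcement learning (BRL), a leader chooses a reward, a follower responds with a regularized optimal policy, and the leader's loss is measured on the follower's trajectories. Incentive design and reward learning from preferences both have this form (Chakraborty et al., 2024; Shen et al., 2025).

For continuous states, Gaur et al. (2025) reach squared upper-gradient norm $\varepsilon$ with $\widetilde O(\varepsilon^{-3})$ samples, and Saxena et al. (2026) with $\widetilde O(\varepsilon^{-2})$. Both use a Polyak–Łojasiewicz (PL) condition and retain an approximation floor. Gaur, Saxena and Aggarwal (2026), our starting point, obtain $\widetilde O(\varepsilon^{-2})$ with neither. They need strong regularization, a locally selected response, and finitely many well-conditioned features that represent the regularized values exactly. They also show that exact representation is fragile: under finite-rank dynamics it already fails for logits that are linear in the state. For general dynamics on a continuum, no finite feature set is exact.

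These analyses all bound the gradient error by the errors of the actor and the critic. Without a finite-dimensional model, those errors decay at nonparametric rates. The leader, however, needs only a few averages over the response. This raises our question.

*What is the sample complexity of BRL in a continuous state space with no finite-dimensional critic, and does it include the cost of learning the response?*

We determine the exponent and show that it does not.

- **An estimator that removes the cost of critic noise.** We fit independent ridge critics with very little smoothing, and pass them through every Bellman nonlinearity by a multilinear Taylor rule. Their noise remains large at each state, but averages out at the parametric rate (Theorem 4.1).
- **Optimal rates for stationarity and for global optimality.** The guarantees concern the global response at every fixed $\tau>0$. They use no PL, Fisher or feature-excitation condition (Corollary 4.2).
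- **Matching lower bounds and a separation.** The lower bounds hold for the Bradley–Terry objective, with adaptive sampling and unlimited labels. Any method whose guarantee requires an accurate response is polynomially suboptimal (Theorem 4.3).

| Work | Lower response | Value representation | Samples for $\lVert\nabla\Phi\rVert^2\le\varepsilon$ |
|---|---|---|---|
| Gaur et al. (2025) | Under PL | Approximation floor | $\widetilde O(\varepsilon^{-3})$ |
| Saxena et al. (2026) | Under PL | Approximation floor | $\widetilde O(\varepsilon^{-2})$ |
| Gaur et al. (2026) | Local, large $\tau$ | Exact, finite-dimensional, Gram gap | $\widetilde O(\varepsilon^{-2})$ |
| This work | Global, any $\tau$ | Bounded norm, any Hilbert space | $\widetilde\Theta(\varepsilon^{-1})$ |
| This work | Global, any $\tau$ | $\beta$-Hölder on $[0,1]^D$ | $\varepsilon^{-\max\{1,D/2\beta\}\pm o(1)}$ |

*Table 1: Guarantees for continuous states. Targets and assumptions differ between rows. Our method stores its data, and its constants depend on the number of reward parameters.*

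## 2 Problem Formulation

**MDP and sampling access.** The state space $\mathcal S$ is standard Borel and the action set $\mathcal A$ is finite. The kernel $P$ and reset law $\rho$ are unknown. The rewards $r_x(s,a)$ and a reference policy $\pi_{\rm ref}(a\mid s)\ge p_0>0$ are known. We consider two settings.

- *Episodic:* there are steps $t=0,\dots,H-1$, time is part of the state, and $\gamma=1$.
- *Discounted:* $\gamma\in(0,1)$.

A sample is a trajectory segment started from a reset, or a feedback label on sampled trajectories. Our segments have bounded expected length. Write $P_av(s)=\int v\,dP(\cdot\mid s,a)$. Let $\nu_t$ be the law of $s_t$ under $\pi_{\rm ref}$. In the discounted setting, let $\nu=(1-\gamma)\sum_t\gamma^t\nu_t$.

**Lower and upper objectives.** Fix any $\tau>0$. The response $\pi_x$ maximizes $\mathbb E_\pi\sum_t\gamma^t[r_x-\tau\log(\pi/\pi_{\rm ref})]$ over all policies. It is given by the soft Bellman equations
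$$
Q(s,a)=\frac{r_x(s,a)}\tau+\gamma P_aV(s),\qquad V(s)=\log\sum_a\pi_{\rm ref}(a\mid s)e^{Q(s,a)},\qquad \pi_x=\pi_{\rm ref}\,e^{Q-V},
$$
with $V=0$ after the last episodic step. The upper objective is
$$
\Phi(x)=\mathbb E\,L(x;\boldsymbol\xi,Y).
$$
Here $\boldsymbol\xi$ consists of $I$ independent trajectories of $\pi_x$, each with $K$ state–action pairs. The label $Y$ has an arbitrary unknown law given $\boldsymbol\xi$, which does not depend on $x$. For Bradley–Terry comparisons, $I=2$ and $L=\log(1+e^{\Delta_x})-Y\Delta_x$, where $\Delta_x$ is the difference of the two returns under $r_x$.

**Stacked critic.** For $x\in\mathbb R^d$, write $\partial_i=\partial/\partial x_i$ and let $\partial_0$ be the identity. We set $d=0$ when only values of $\Phi$ are wanted. For $a\in\mathcal A$ and $0\le i\le d$, put
$$
Z(s)_{ai}=\partial_iQ(s,a),\qquad U(s)_{ai}=\partial_ir_x(s,a)/\tau,\qquad (\mathbf Pv)(s)_{ai}=P_av_i(s).
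$$
For an array $z=(z_{ai})$, let $\pi_z(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{z_{a0}}$ and
$$
F_s^0(z)=\log\sum_a\pi_{\rm ref}(a\mid s)e^{z_{a0}},\qquad F_s^i(z)=\sum_a\pi_z(a\mid s)z_{ai}\quad(i\ge1).
$$
Writing $F(Z)$ for the function $s\mapsto F_s(Z(s))$, we have
$$
Z=U+\gamma\,\mathbf PF(Z).\tag{1}
$$

**Upper gradient.** Let $\omega=(\boldsymbol\xi,Y)$ be drawn under $\pi_{\rm ref}$, and list its state–action pairs as $(s^k,a^k)$ for $k\le IK$. For $z=(z^k)_k$, define
$$
W_\omega(z)=\prod_k\frac{\pi_{z^k}(a^k\mid s^k)}{\pi_{\rm ref}(a^k\mid s^k)},\qquad G^0_\omega=W_\omega L,\qquad G^i_\omega=W_\omega\Big[\partial_iL+L\sum_k\big(z^k_{a^ki}-F^i_{s^k}(z^k)\big)\Big].
$$
Let $G_\omega(Z)$ denote the value at $z^k=Z(s^k)$. Then
$$
\partial_i\Phi(x)=\mathbb E\,G^i_\omega(Z),\qquad 0\le i\le d.\tag{2}
$$
Lemma D.1 verifies (1) and (2).

## 3 Proposed Approach

**Ridge critics.** Fix a measurable feature map $\varphi$ from $\mathcal S$ into a separable Hilbert space, with $\|\varphi(s)\|\le1$. One example is the normalized tangent features of a neural network of any width. Given states $s_1,\dots,s_n$, define
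$$
\widehat M=\Lambda\,\mathrm{Id}+\sum_j\varphi(s_j)\otimes\varphi(s_j),\qquad w_j(s)=\langle\varphi(s),\widehat M^{-1}\varphi(s_j)\rangle.\tag{3}
$$
The ridge parameter $\Lambda$ is only logarithmic in $n$. It is not tuned to the smoothness of the problem.

**Multilinear Taylor rule.** Let $B$ be the bound in Assumption A below. Set $R=(B/\tau+1)H$ in the episodic setting and $R=(B/\tau+1)/(1-\gamma)$ in the discounted setting. Call a function $f$ of finitely many real variables *regular* if
$$
|f(z)|\le\Gamma,\qquad \|D^kf(z)\|\le k!\,\Gamma^k\quad(k\ge1)\qquad\text{whenever }\|z\|_\infty\le R.
$$
Multilinear norms are taken with respect to $\|\cdot\|_\infty$. Lemma D.1 supplies one $\Gamma\ge1$ for which every $F^i_s$ and $G^i_\omega$ is regular.

Put $\eta=1/(4\Gamma)$ and $J=\lceil\log_2n\rceil$. Let $[\,\cdot\,]_c$ clip each coordinate to $[-c,c]$. Given estimates $X_0,\dots,X_J$ of the argument of $f$, define $\bar X=[X_0]_R$, $\;E_l=[X_l-\bar X]_\eta$, and
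$$
\mathsf T[f](X_0,\dots,X_J)=f(\bar X)+\sum_{k=1}^J\frac1{k!}D^kf(\bar X)[E_1,\dots,E_k].\tag{4}
$$
The sum in (4) is at most $1/3$ in absolute value. For critics $X_0,\dots,X_J$, let $\mathsf{Value}(X_0,\dots,X_J)$ be the function of $s$ whose $i$th coordinate is $\mathsf T[F_s^i](X_0(s),\dots,X_J(s))$.

> **Algorithm 1: Debiased evaluation of $\Phi(x)$ and $\nabla\Phi(x)$.** Every call uses its own samples.
>
> $\mathsf{Ridge}(\mu,v)$: For each action $a$, draw $s_j\sim\mu$ and $s_j'\sim P(\cdot\mid s_j,a)$ for $j\le n$. Return $X(s)_{ai}=U(s)_{ai}+\gamma\sum_jw_j(s)v_i(s'_j)$.
>
> 1. *Episodic setting.* $\mathsf{Critic}(H-1)$ returns $U$. For $t<H-1$, $\mathsf{Critic}(t)$ calls $\mathsf{Critic}(t+1)$ a total of $J+1$ times, applies $\mathsf{Value}$ to obtain $v$, and returns $\mathsf{Ridge}(\nu_t,v)$. A *final critic* consists of one call to $\mathsf{Critic}(t)$ for each $t<K$.
> 2. *Discounted setting.* Set $v_0=0$ and $T=\lceil4\log n/(1-\gamma)\rceil$. For $k<T$, let $v_{k+1}$ be $\mathsf{Value}$ applied to $J+1$ calls of $\mathsf{Ridge}(\nu,v_k)$. A *final critic* is one call of $\mathsf{Ridge}(\nu,v_T)$.
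> 3. Compute final critics $X_0,\dots,X_J$. Draw labelled tuples $\omega_1,\dots,\omega_n$ under $\pi_{\rm ref}$.
> 4. Return $\widehat\Phi^i(x)=\frac1n\sum_j\mathsf T[G^i_{\omega_j}](X_0,\dots,X_J)$ for $0\le i\le d$, with the critics evaluated at the states of $\omega_j$.

Data collection does not depend on $x$, so one data set serves every reward. The running time is polynomial in $n$, given inner products of features. Indeed, the algorithm solves $n\times n$ linear systems and expands functions of a fixed number of variables to order $J$.

**Why independent critics matter.** With so little smoothing, a critic can have noise of order $\Lambda^{-1/2}$ at every state. This noise cancels in a linear average over states. Inside a softmax it does not cancel, because its square contributes a bias of order $1/\Lambda$. Rule (4) replaces each power of the noise by a product of independent copies. Such products cancel as well as the original noise does.

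## 4 Theoretical Analysis

**Assumption A (bounded primitives).** The functions $r_x$ and $L$ are bounded by $B$. If $d\ge1$, they are $C^2$ in $x$, and their first and second partial derivatives are also bounded by $B$.

For a bounded function $g$ on $\mathcal S$, define
$$
\mathcal K(g,t)=\inf_\theta\big\{\|g-\langle\theta,\varphi\rangle\|_\infty+t\|\theta\|\big\}.
$$
Let $\zeta$ be a function with $\zeta(t)\ge t$. The algorithm does not use $\zeta$.

**Assumption E (episodic setting).** For every $x$ and every time step, each coordinate $g$ of the continuation value $Z-U$ satisfies $\mathcal K(g,t)\le\zeta(t)$ for $0<t\le1$.

*Context and role.* This concerns only the true soft values and their derivatives in $x$. It imposes no Bellman closure and no coverage condition.

**Assumption D (discounted setting).** Every measurable $v$ with $|v|\le1$ satisfies $\mathcal K(P_av,t)\le\zeta(t)$ for all $a$ and $0<t\le1$. Moreover, $P(\cdot\mid s,a)\le C_\nu\nu$ for all $(s,a)$.

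*Context and role.* These are conditions of the kind used for fitted value iteration (Munos and Szepesvári, 2008). The continuous-state example of Gaur et al. (2026) satisfies them with $\zeta(t)=O(t)$, at every $\tau$.

Two models are of particular interest.

- **Bounded-norm model.** The functions in Assumption E or D equal $\langle\theta,\varphi\rangle$ with $\|\theta\|=O(1)$. Then $\zeta(t)=O(t)$. Nothing is assumed about the dimension or spectrum of the features.
- **$\beta$-smooth model.** The state space at each step is $[0,1]^D$, and $P_av$ has uniformly bounded Hölder $C^\beta$ norm for $|v|\le1$. Lemma D.3 gives features with $\zeta(t)=\widetilde O(t^{\min\{1,2\beta/D\}})$. The rewards, reset law and feedback law may be rough functions of the state.

Constants $C,c$ may depend on $\tau,p_0,|\mathcal A|,B,I,K,d$, and on $H$ or $(\gamma,C_\nu)$. In Theorem 4.1 they do not depend on $\mathcal S$, $\varphi$ or $\zeta$.

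### 4.1 Main Result

**Theorem 4.1 (Evaluation at the noiseless rate).** *Assume A, and either E or D. Let $n\ge2$, $\delta\in(0,1)$ and $\Lambda=C_*\log(n/\delta)\le n$, where $C_*$ is a sufficiently large constant. Algorithm 1 uses $O(n\log^Hn)$ samples in the episodic setting and $O(n\log^2n)$ in the discounted setting. For each $x$, with probability at least $1-\delta$,*
$$
\max_{0\le i\le d}\big|\widehat\Phi^i(x)-\partial_i\Phi(x)\big|\le C\,\zeta\big(\sqrt{\Lambda/n}\big).
$$

**Corollary 4.2 (Stationarity and global optimality).** *Suppose also that $\zeta(t)=\widetilde O(t^\alpha)$ with $\alpha\in(0,1]$. Each statement below holds with probability at least $1-\delta$.*

*(a) From any $x_0\in\mathbb R^d$, a polynomial-time algorithm using $\widetilde O(\varepsilon^{-1/\alpha}\log(2/\delta))$ samples returns $\hat x$ with $\|\nabla\Phi(\hat x)\|^2\le\varepsilon$ and $\Phi(\hat x)\le\Phi(x_0)$.*

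*(b) For any finite reward class $\mathcal X$, $\widetilde O(\varepsilon^{-2/\alpha}\log(2|\mathcal X|/\delta))$ samples suffice to find $\hat x$ with $\Phi(\hat x)\le\min_{\mathcal X}\Phi+\varepsilon$. By covering, the same exponent holds for bounded $\mathcal X\subset\mathbb R^d$.*

The bounded-norm model has $\alpha=1$. The $\beta$-smooth model has $\alpha=\min\{1,2\beta/D\}$.

**Theorem 4.3 (Lower bounds).** *Fix $\tau>0$, and either $H=2$ or $\gamma\in(0,1)$. Consider instances of either model with two actions, $d=1$, $K=2$ and the Bradley–Terry loss, and with $C_\nu=2/\gamma$ in the discounted setting. Let a learner use at most $n$ resets, adaptively chosen policies and any number of labels, with $n$ sufficiently large.*

*(a) Fix an integer $k\ge1$. Put $\Delta_n=cn^{-1/2}$ in the bounded-norm model, and $\Delta_n=c\max\{n^{-1/2},\,n^{-(1+1/k)\beta/D}\}$ in the $\beta$-smooth model, where $c$ may depend on $k,\beta,D$. On some instance, $|\Phi'(\hat x)|\ge\Delta_n$ with probability at least $1/3$. On some instance, $\Phi(\hat x)-\min\Phi\ge\Delta_n$ with probability at least $1/3$.*

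*(b) If the learner outputs a policy $\hat\pi$, then on some instance $\mathbb E\int\|\hat\pi(\cdot\mid s)-\pi_x(\cdot\mid s)\|_1\,d\rho(s)$ is at least $cn^{-1/4}$ in the bounded-norm model, and at least $cn^{-\beta/(2\beta+D)}$ in the $\beta$-smooth model.*

**Interpretation of the guarantee.** Part (a) shows that the exponents of Corollary 4.2 are optimal in both models. Part (b) shows that the optimal sample size is too small to learn the response to comparable accuracy. For example, in the bounded-norm model, driving the squared response error to $\varepsilon$ costs $\Omega(\varepsilon^{-2})$ samples. Driving the squared upper gradient to $\varepsilon$ costs only $\widetilde O(\varepsilon^{-1})$.

### 4.2 Proof outline

Appendix B follows six steps.

1. **Linearizing the Taylor rule.** Its error is a sum of critic noises, each multiplied by an independent bounded factor, plus a small remainder.
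2. **Ridge estimates.** A logarithmic ridge parameter gives three bounds that do not involve the feature dimension.
3. **An invariant for critic errors.** Each error splits into a bias that is small in $L^2$ and a noise that is small against every fixed test function. The Taylor rule and ridge regression both preserve this splitting.
4. **Episodic critics.** Backward induction applies the invariant at each step.
5. **Discounted critics.** One transition averages the noise. Bellman contraction then prevents accumulation.
6. **Upper-level guarantees.** A last application of the Taylor rule gives Theorem 4.1. A union bound permits reuse of the data across rewards.

Appendix C proves Theorem 4.3.

## 5 Conclusion

We determined the minimax sample-complexity exponents of BRL for bounded-norm and Hölder-smooth continuation values. In both models, the leader's problem is statistically cheaper than learning the follower's response to comparable accuracy.

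Several limitations remain. The algorithm is not single-loop, and it uses high-order derivatives of the known softmax map. Its constants can be exponential in $H$, $K$ and $1/\tau$. The discounted result assumes coverage. For $\beta<D/2$, the upper and lower bounds differ by a factor $\varepsilon^{-o(1)}$.

## Appendix A. Related Work

**Bilevel and regularized RL.** Our upper objective and sampling model follow Gaur et al. (2026). The derivative coordinates of $Z$ play the role of their paired critic. Zeng et al. (2026) analyze a single-loop tabular method. Liu (2026) and Hao et al. (2026) study the sample complexity of the regularized lower problem alone. The oracle lower bounds of Arjevani et al. (2023) do not conflict with our rates, since their dimension grows as $\varepsilon\to0$ while $d$ is fixed here.

**Estimation of functionals.** It is well known that a functional can be easier to estimate than its nuisance parameters.

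- Robins et al. (2008, 2009) develop higher-order estimators. Our threshold $\beta=D/2$ agrees with their root-$n$ threshold for a bilinear functional with one rough factor.
- Newey and Robins (2018) combine undersmoothing with independent nuisance fits.
- Taylor expansions evaluated on independent estimates, as in (4), appear in Koltchinskii and Li (2023).
- Hirshberg et al. (2019) treat linear functionals of kernel regressions, and Chernozhukov et al. (2022) give first-order corrections for dynamic discrete choice.
- Kong et al. (2020) estimate an optimal bandit value without learning the policy.

We claim none of these devices. The new ingredient is the invariant of Definition B.3. It carries noise cancellation through nested Bellman regressions with no spectral assumption, no smoothness of the feedback law and no density estimation.

**Lower-bound methods.** Moment matching goes back to Lepski et al. (1999). Perturbing a rough design density together with two regression functions is an idea from the literature on functionals under random design that follows Robins et al. (2009). Appendix C implements these ideas inside a Bradley–Terry bilevel problem.

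## Appendix B. Main Results

Put $\bar\zeta=\zeta(\sqrt{\Lambda/n})\ge\sqrt{\Lambda/n}$. An event is *negligible* if its probability is at most $Cn^Ce^{-c\Lambda}$. No constant below depends on $C_*$. A union of polynomially many such events is negligible, and a negligible event has probability at most $\delta$ once $C_*$ is large. We use the sub-Gaussian norm $\|\xi\|_{\psi_2}=\inf\{u>0:\mathbb Ee^{\xi^2/u^2}\le2\}$.

### B.1 Linearizing the Taylor rule

**Lemma B.1.** *Let $f$ be regular, $\|z\|_\infty\le R$, and $X_l=z+B_l+N_l$ for $0\le l\le J$. Put*
$$
e_l=\min\{\|B_l\|_\infty,1\}+\|N_l\|_\infty\mathbf 1\{\|N_l\|_\infty>\eta/2\}.
$$
*Then*
$$
\mathsf T[f]-f(z)=\sum_{l=1}^J\langle A_l,N_l\rangle+\mathsf b,\qquad |\mathsf b|\le C\sum_{l=0}^J4^{-l}e_l+4^{-J}.
$$
*Here $\|A_l\|_1\le C4^{-l}$, and $A_l$ depends only on $f,z,X_0,\dots,X_{l-1}$.*

*Proof.* Unmarked norms are $\|\cdot\|_\infty$. Let $y=[z-\bar X]_\eta$ and
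$$
A_l=\sum_{k=l}^J\frac1{k!}D^kf(\bar X)[E_1,\dots,E_{l-1},\,\cdot\,,y,\dots,y].
$$
Then $\|A_l\|_1\le\Gamma\sum_{k\ge l}4^{1-k}\le C4^{-l}$. Replacing the arguments in (4) by $y$, one at a time, gives
$$
\mathsf T[f]=\sum_{k=0}^J\frac1{k!}D^kf(\bar X)[y,\dots,y]+\sum_{l=1}^J\langle A_l,E_l-y\rangle.
$$
The point $\bar X+y$ lies coordinatewise between $\bar X$ and $z$. By Taylor's theorem, the first sum is therefore within $4^{-J}+\Gamma\|z-\bar X-y\|$ of $f(z)$. Since $\|z-\bar X\|\le\|B_0\|+\|N_0\|$,
$$
\|z-\bar X-y\|\le\min\{2R,\;(\|B_0\|+\|N_0\|-\eta)_+\}\le Ce_0.
$$

It remains to show $\|E_l-y-N_l\|\le C(e_0+e_l)$. Suppose first that $\|B_0\|,\|B_l\|\le1$ and $\|N_0\|,\|N_l\|\le\eta/2$. Clipping then moves $X_l-\bar X=(z-\bar X)+B_l+N_l$ by at most $\|B_0\|+\|B_l\|$. It moves $z-\bar X$ by at most $\|B_0\|$. Hence $\|E_l-y-N_l\|\le2(e_0+e_l)$.

Otherwise $e_0+e_l\ge\eta/2$, and $\|E_l-y-N_l\|\le2\eta+\|N_l\|\le\frac52\eta+e_l\le6(e_0+e_l)$. ∎

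### B.2 Ridge estimates

For probability laws $\mu,\mu'$ on $\mathcal S$, define
$$
M_\mu=\Lambda\,\mathrm{Id}+n\!\int\varphi\otimes\varphi\,d\mu,\qquad \psi_\mu=M_\mu^{-1/2}\varphi,\qquad \kappa_\mu(\mu')^2=\Big\|\int\psi_\mu\otimes\psi_\mu\,d\mu'\Big\|_{\rm op}.
$$
Let $\hat\mu$ be the empirical law of $n$ independent draws from a law bounded by $C\mu$. Then
$$
\kappa_\mu(\delta_s)^2\le1/\Lambda,\qquad \kappa_\mu(\mu)^2\le1/n,\qquad \kappa_\mu(\hat\mu)^2\le(C+1)/n.\tag{5}
$$
The first two bounds follow from the definitions. The third holds outside a negligible event, by Lemma D.2.

**Lemma B.2.** *Let $s_1,\dots,s_n$ be independent with law $\mu$. The event $\mathcal D=\{\widehat M\succeq M_\mu/2\}$ has negligible complement. On $\mathcal D$, for all $y\in\mathbb R^n$, all laws $\mu'$ and all bounded $h,g$:*

1. $\big\|\sum_jw_jy_j\big\|^2_{L^2(\mu)}\le2\|y\|_2^2/n$;
2. $\sum_j\big(\int hw_j\,d\mu'\big)^2\le2\kappa_\mu(\mu')^2\|h\|^2_{L^2(\mu')}$;
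3. $\big\|\sum_jw_jg(s_j)-g\big\|_{L^2(\mu)}\le3\,\mathcal K(g,\sqrt{\Lambda/n})$.

*Proof.* The first claim is Lemma D.2 applied to $\psi_\mu(s_j)$. On $\mathcal D$, every $\theta$ satisfies
$$
\|\langle\varphi,\widehat M^{-1}\theta\rangle\|_{L^2(\mu)}^2\le\tfrac2n\langle\theta,\widehat M^{-1}\theta\rangle.\tag{6}
$$
For item 1, take $\theta=\sum_jy_j\varphi(s_j)$. Then $\langle\theta,\widehat M^{-1}\theta\rangle\le\|y\|_2^2$.

For item 2, take $\theta=\int h\varphi\,d\mu'$. The left side is at most $\langle\theta,\widehat M^{-1}\theta\rangle\le2\|\int h\psi_\mu\,d\mu'\|^2$. Now apply Cauchy–Schwarz.

For item 3, write $g=\langle\theta,\varphi\rangle+e$. The error on the linear part is $-\Lambda\langle\varphi,\widehat M^{-1}\theta\rangle$. By (6), its norm is at most $\sqrt{2\Lambda/n}\,\|\theta\|$. By item 1, the error on $e$ has norm at most $(1+\sqrt2)\|e\|_\infty$. ∎

### B.3 An invariant for critic errors

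**Definition B.3.** A random critic $X$ is *admissible for $Z$ under $\mu$* if $X=Z+B+N$ with the following properties.

- Outside a negligible event, $\|B\|_{L^2(\mu)}\le C\bar\zeta$.
- $N$ is bounded. For each of its coordinates $N^\circ$, each probability law $\mu'$ and each bounded deterministic $h$,
$$
\Big\|\int hN^\circ\,d\mu'\Big\|_{\psi_2}\le C\,\kappa_\mu(\mu')\,\|h\|_{L^2(\mu')}.\tag{7}
$$

Admissible critics are *independent* if the pairs $(X,N)$ are independent.

Given i.i.d. data $\omega_1,\dots,\omega_n$, a random vector in $\mathbb R^n$ is *controlled* if it equals $\mathsf n+\mathsf b$ with the following properties.

- Outside a negligible event, $\|\mathsf b\|_2^2\le Cn\bar\zeta^2$.
- $\mathsf n$ is bounded. Conditionally on the data, $\|\langle y,\mathsf n\rangle\|_{\psi_2}\le C\|y\|_2$ for all $y\in\mathbb R^n$.

By (5), the single inequality (7) has two uses. It bounds the noise at one state by $\Lambda^{-1/2}$, which keeps the Taylor series convergent. It also bounds the average noise over a fresh batch by $n^{-1/2}$.

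**Lemma B.4 (Taylor step).** *Let $\omega_1,\dots,\omega_n$ be i.i.d. Each $\omega$ specifies a fixed number of states, and a regular function $f_\omega$ of the critic values at those states. Let $X_0,\dots,X_J$ be independent of one another and of the data. For each state position, suppose there is a law $\mu$ such that the state has law at most $C\mu$ and every $X_l$ is admissible for $Z$ under $\mu$. Then the vector*
$$
\big(\mathsf T[f_{\omega_j}](X_0,\dots,X_J)-f_{\omega_j}(Z)\big)_{j\le n}
$$
*is controlled.*

*Proof.* Let $\mathcal O$ be the event that the third bound in (5) holds at every state position. It depends only on the data, and its complement is negligible. Apply Lemma B.1 to each $\omega_j$. On $\mathcal O$, let $\mathsf n_j$ be the term $\sum_l\langle A_l,N_l\rangle$. Off $\mathcal O$, set $\mathsf n=0$. Let $\mathsf b$ be the remainder.

*Noise.* Fix $y\in\mathbb R^n$, an index $l$, a state position and a coordinate. Their contribution to $\langle y,\mathsf n\rangle$ has the form $\sum_jy_ja_jN_l^\circ(s_j)$ with $|a_j|\le C4^{-l}$. Condition on the data and on $X_0,\dots,X_{l-1}$. This fixes the $a_j$ and leaves the law of $N_l$ unchanged.

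The contribution equals $n\int hN_l^\circ\,d\hat\mu$, where $h(s)$ averages $y_ja_j$ over the indices with $s_j=s$. Thus $\|h\|_{L^2(\hat\mu)}\le C4^{-l}\|y\|_2/\sqrt n$. By (5) and (7), the contribution has $\psi_2$ norm at most $C4^{-l}\|y\|_2$. This bound persists after integrating over $X_0,\dots,X_{l-1}$. Sum over $l$, positions and coordinates.

*Remainder.* By (7) with $\mu'=\delta_s$, we have $\mathbb P(\|N_l(s)\|_\infty>\eta/2)\le Ce^{-c\Lambda}$ for each $s$. So, outside a negligible event, every indicator in Lemma B.1 vanishes at the sampled states. Conditionally on $B_l$, Bernstein's inequality gives
$$
\frac1n\sum_j\min\{\|B_l(s_j)\|_\infty,1\}^2\le C\|B_l\|_{L^2(\mu)}^2+\Lambda/n
$$
outside a negligible event. Lemma B.1 and the triangle inequality now give $\|\mathsf b\|_2\le C\sqrt n\,\bar\zeta$. ∎

**Lemma B.5 (Ridge step).** *Let $v^\circ$ be deterministic and bounded by $C$, with $\mathcal K(P_av^\circ_i,\sqrt{\Lambda/n})\le C\bar\zeta$ for all $a,i$. Suppose that for each action and each $i$, the vector $(v_i(s_j')-v^\circ_i(s'_j))_j$ is controlled for the batch $(s_j,s'_j)_j$. Then $\mathsf{Ridge}(\mu,v)$ is admissible for $U+\gamma\mathbf Pv^\circ$ under $\mu$.*

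*Proof.* Fix $a,i$. Put $g=P_av^\circ_i$ and $\epsilon_j=v^\circ_i(s_j')-g(s_j)$, so that $v_i(s'_j)=g(s_j)+\epsilon_j+\mathsf n_j+\mathsf b_j$. Define
$$
N^\circ=\gamma\mathbf 1_{\mathcal D}\sum_jw_j(\epsilon_j+\mathsf n_j).
$$
Let $y_j=\int hw_j\,d\mu'$, which depends only on $s_1,\dots,s_n$. Given these states, the $\epsilon_j$ are independent, centered and bounded. Hoeffding's lemma and the definition of a controlled vector bound the conditional $\psi_2$ norms of $\langle y,\epsilon\rangle$ and $\langle y,\mathsf n\rangle$ by $C\|y\|_2$. Item 2 of Lemma B.2 then gives (7).

On $\mathcal D$, the remaining error is $\gamma[\sum_jw_jg(s_j)-g+\sum_jw_j\mathsf b_j]$. Items 1 and 3 bound its $L^2(\mu)$ norm by $C\bar\zeta$ outside a negligible event. ∎

### B.4 Episodic critics

**Proposition B.6.** *Under Assumptions A and E, $\mathsf{Critic}(t)$ is admissible for $Z$ under $\nu_t$.*

*Proof.* At $t=H-1$ the critic is exact. Suppose the claim holds at $t+1$. For each action, the next states $s'_j$ have law at most $\nu_{t+1}/p_0$. The $J+1$ recursive calls and the current batch use disjoint data. Lemma B.4 with $f_\omega=F^i_{s'}$ shows that the regression targets differ from $F(Z)(s'_j)$ by a controlled vector. Apply Lemma B.5 with $v^\circ=F(Z)$, using (1) and Assumption E. The constants increase at most $H$ times. ∎

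### B.5 Discounted critics

**Proposition B.7.** *Under Assumptions A and D, the following holds outside a negligible event determined by $v_T$. Conditionally on $v_T$, the final critics are independent and admissible for $Z$ under $\nu$.*

*Proof.* Put $Z_k=U+\gamma\mathbf Pv_k$. Since $|F^i_s(\bar X)|\le R$, rule (4) gives $\|v_k\|_\infty\le R+1$. Hence $\|Z_k\|_\infty\le B/\tau+\gamma(R+1)\le R$.

*One step.* Condition on $v_k$. Lemma B.5 with $v^\circ=v_k$ shows that the calls of $\mathsf{Ridge}(\nu,v_k)$ are independent and admissible for $Z_k$. Apply Lemma B.1 at each state to write
$$
v_{k+1}-F(Z_k)=\mathsf n+\mathsf b,
$$
where $\mathsf n$ collects the terms $\langle A_l,N_l\rangle$.

By (7), $\mathbb E\int\|N_l\|_\infty\mathbf 1\{\|N_l\|_\infty>\eta/2\}\,d\nu\le Ce^{-c\Lambda}$. By Markov's inequality, this integral is at most $1/n$ outside a negligible event. Thus, outside a negligible event, $\|\mathsf b\|_{L^1(\nu)}\le C\bar\zeta$, and the density bound gives $\|\mathbf P\mathsf b\|_\infty\le C\bar\zeta$.

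Next fix $(s,a)$ and condition on $X_0,\dots,X_{l-1}$. Apply (7) with $\mu'=\nu$, taking $h$ to be a coordinate of $A_l$ times $dP(\cdot\mid s,a)/d\nu$. Summing over $l$ shows that each coordinate of $\mathbf P\mathsf n(s)$ has $\psi_2$ norm at most $C/\sqrt n$. Therefore
$$
\mathbb E\|\mathbf P\mathsf n\|^\Lambda_{L^\Lambda(\nu)}\le\big(C\sqrt{\Lambda/n}\big)^\Lambda.
$$
By Markov's inequality, $\|\mathbf P\mathsf n\|_{L^\Lambda(\nu)}\le eC\sqrt{\Lambda/n}$ except with probability $e^{-\Lambda}$.

*Accumulation.* By (1),
$$
Z_{k+1}-Z=\gamma\mathbf P(\mathsf n+\mathsf b)+\gamma\mathbf P[F(Z_k)-F(Z)].
$$
Let $u_k(s)=|Z_k(s)-Z(s)|_*$, in the norm of Lemma D.1. Jensen's inequality and the density bound give $P_au_k\le C_\nu^{1/\Lambda}\|u_k\|_{L^\Lambda(\nu)}$ at every state. Lemma D.1(ii) then yields
$$
\|u_{k+1}\|_{L^\Lambda(\nu)}\le C\bar\zeta+\tfrac{1+\gamma}2C_\nu^{1/\Lambda}\|u_k\|_{L^\Lambda(\nu)}.
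$$
For large $C_*$, the last coefficient is at most $(3+\gamma)/4$. By the choice of $T$, $\|Z_T-Z\|_{L^2(\nu)}\le C\bar\zeta$ outside a negligible event. Given $v_T$, the final critics are independent and admissible for $Z_T$. Add $Z_T-Z$ to their bias terms. ∎

### B.6 Upper-level guarantees

*Proof of Theorem 4.1.* A state at time $t<K$ in a labelled tuple has law $\nu_t$. In the discounted setting, $\nu_t\le\gamma^{-K}(1-\gamma)^{-1}\nu$. So Proposition B.6 or B.7 allows us to apply Lemma B.4 to $G^i_\omega$. By (2),
$$
\widehat\Phi^i-\partial_i\Phi=\frac1n\sum_j\big[G^i_{\omega_j}(Z)-\mathbb EG^i_\omega(Z)\big]+\frac1n\sum_j\mathsf n_j+\frac1n\sum_j\mathsf b_j.
$$
The first two terms have $\psi_2$ norm at most $C/\sqrt n$. Outside a negligible event, each is at most $\sqrt{\Lambda/n}$, and the third is at most $C\bar\zeta$.

The episodic algorithm makes $O((J+1)^{H-1})$ ridge calls. The discounted algorithm makes $(T+1)(J+1)$. Each call uses $|\mathcal A|n$ segments, and the evaluation uses $n$ labelled tuples. ∎

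*Proof of Corollary 4.2.* For (b), take $d=0$ and apply Theorem 4.1 with confidence $\delta/|\mathcal X|$ to each reward, using the same data. Return a minimizer of $\widehat\Phi^0$.

For (a), let $L_\Phi$ be the Lipschitz constant of $\nabla\Phi$ from Lemma D.1, and let $\varepsilon'=\sqrt\varepsilon/10$. Write $\hat g=(\widehat\Phi^i)_{i\ge1}$. Stop if $\|\hat g(x_k)\|\le5\varepsilon'$. Otherwise, round $x_k-\hat g(x_k)/L_\Phi$ to the lattice $x_0+\frac{\varepsilon'}{L_\Phi\sqrt d}\mathbb Z^d$ and call the result $x_{k+1}$.

The estimates are bounded by a constant. Hence the first $O(1/\varepsilon)$ iterates lie in a fixed set of at most $(C/\varepsilon)^{2d}$ lattice points. At the stated sample size, Theorem 4.1 and a union bound give $\|\hat g-\nabla\Phi\|\le\varepsilon'$ throughout this set.

Before stopping, $\|\nabla\Phi(x_k)\|\ge4\varepsilon'$. Also $L_\Phi(x_k-x_{k+1})$ is within $2\varepsilon'$ of $\nabla\Phi(x_k)$. Smoothness gives
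$$
\Phi(x_{k+1})\le\Phi(x_k)-\frac{(4\varepsilon')^2-(2\varepsilon')^2}{2L_\Phi}.
$$
Since $|\Phi|\le B$, the procedure stops after $O(1/\varepsilon)$ steps. Its output has $\|\nabla\Phi(\hat x)\|\le6\varepsilon'$ and $\Phi(\hat x)\le\Phi(x_0)$. ∎

## Appendix C. Lower Bounds

### C.1 The instances

Let $\mathcal S=[0,1]^D$, $\mathcal A=\{\pm1\}$, and let $\pi_{\rm ref}$ be uniform. Split $\mathcal S$ by its first coordinate into $\mathcal S_0=\{s^{(1)}\le1/2\}$ and $\mathcal S_1=\{s^{(1)}>1/2\}$. On $\mathcal S_1$, let $y(s)=1$ if $s^{(1)}\le3/4$ and $y(s)=-1$ otherwise. Let $\vartheta(s)=8\pi s^{(1)}\bmod2\pi$.

The reset law is supported on $\mathcal S_0$. For a function $b$ supported in $\mathcal S_0$ with $|b|\le1/4$, set
$$
P(ds'\mid s,a)=\big(1+a\,b(s)\,y(s')\big)\mathrm{Unif}_{\mathcal S_1}(ds'),\qquad r_x(s,a)=\mathbf 1_{\mathcal S_1}(s)\big[y(s)+\cos(x-\vartheta(s))\big].
$$
For $|v|\le1$, we have $P_av=c_1+c_2b$ with $|c_1|,|c_2|\le1$. The instance is therefore $\beta$-smooth when $\|b\|_{C^\beta}\le1$. In the discounted setting, $\nu\ge\gamma\,\mathrm{Unif}_{\mathcal S_1}$, so $C_\nu=2/\gamma$ is valid.

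In both settings, $V=r_x/\tau$ on $\mathcal S_1$ and $Q(s,a)=\gamma ab(s)/\tau$ on $\mathcal S_0$. Thus the response has mean action $\tanh(\gamma b(s)/\tau)$ at the initial state.

**Feedback.** Put $e=a_0y(s_1)$. Given $(s_0,a_0)$, its law is $(1+b(s_0)e)/2$, which does not depend on $a_0$. The angle $\vartheta=\vartheta(s_1)$ is uniform and independent of $(s_0,a_0,e)$. For $\iota\in\{0,1\}$ and a function $q:\mathcal S_0\times\{\pm1\}\to\{\pm1\}$, set
$$
\ell(\xi)=\iota\cos\vartheta+a_0\,q(s_0,e)\sin\vartheta,\qquad \mathbb P(Y=1\mid\xi^1,\xi^2)=\tfrac12+\tfrac18\big(\ell(\xi^1)-\ell(\xi^2)\big).
$$
The Bradley–Terry loss equals $\log(2\cosh(\Delta_x/2))-(Y-\frac12)\Delta_x$. By rotation invariance, the mean of the first term does not depend on $x$. The mean of $(Y-\frac12)\Delta_x$ is $\frac14\mathrm{Cov}(\ell,r_x(s_1,a_1))$. Hence
$$
\Phi(x)=\text{const}-\tfrac18(\iota\cos x+\Theta\sin x),\qquad \Theta=\int\tanh(\gamma b/\tau)\,\mathbb E[q(s,e)\mid s]\,d\rho.\tag{8}
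$$

**Both criteria reveal the sign of $\Theta$.** Suppose $\chi\Theta\ge\Delta$, where $\chi=\pm1$ and $0<\Delta\le1$.

- If $\iota=0$ and $\chi\sin x\le0$, then $\Phi(x)-\min\Phi\ge\Delta/8$.
- If $\iota=1$ and $\chi\sin x\cos x\le0$, then $|\Phi'(x)|=\frac18|\sin x-\Theta\cos x|\ge\Delta/8$.

**What an episode reveals.** We may give the learner $(s_0,e,q(s_0,e))$ for each of its $n$ episodes. These triples are i.i.d. under any choice of actions. From them and independent randomness, the learner can simulate all its trajectories and labels.

Given a piecewise constant $f$ with $|f|\le1/4$, draw $q$ at random as follows. On each cell of a fine grid, and for each $e$, choose an independent sign with mean $f/(1+be)$, evaluated at the center of the cell. Let the mesh tend to zero with $n$ fixed. Then repeated visits to a cell have vanishing probability. So the law of the $n$ triples converges in total variation to that of i.i.d. triples with
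$$
s\sim\rho,\qquad \mathbb P(e,q\mid s)=\tfrac14\big(1+b(s)e+f(s)q\big).\tag{9}
$$
By the law of large numbers, $\Theta$ converges in probability to $\int f\tanh(\gamma b/\tau)\,d\rho$. We may therefore work with (9) and this value of $\Theta$.

For part (a), it suffices to construct priors indexed by $\chi=\pm1$ with two properties. Their data laws have total variation distance less than $1/10$, and $\chi\Theta>\Delta$ with probability greater than $9/10$. Any learner then has error at least $\Delta/8$ with probability at least $\frac12\cdot\frac9{10}-\frac1{10}>\frac13$ on some instance.

**Bumps.** Partition $\mathcal S_0$ into a regular grid of order $M$ congruent boxes. Let $h_j$ be a fixed smooth bump with values in $[0,1]$, rescaled into the interior of box $j$. For any signs $\sigma_j$, the function $b=u\sum_j\sigma_jh_j$ has $\|b\|_{C^\beta}\le1$ when $u\le cM^{-\beta/D}$. If there are $M$ bumps and $Mu^2\le1$, the instance belongs to the bounded-norm model, with $\varphi=(1,h_1,\dots,h_M)/\sqrt2$ and $\zeta(t)=2t$.

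### C.2 Proof of Theorem 4.3(a)

*The rate $n^{-1/2}$.* Take $\rho$ uniform, $b$ a fixed small positive bump, and $f=\chi c/\sqrt n$. The two data laws have Kullback–Leibler divergence $O(c^2)$, and $\chi\Theta$ is of order $n^{-1/2}$. This instance belongs to both models.

*The rate $n^{-(1+1/k)\beta/D}$.* Define a random pair $(m,\upsilon)$ taking the value $(\frac12+\frac ik,(-1)^i)$ with probability proportional to $\binom ki(\frac12+\frac ik)^{-2}$, for $0\le i\le k$. A $k$th finite difference annihilates polynomials of lower degree. Thus
$$
\mathbb E[\upsilon m^2p(m)]=0\ \text{ if }\deg p<k,\qquad \mathbb E[\upsilon m]\propto\int_0^\infty e^{-t/2}(1-e^{-t/k})^k\,dt>0.\tag{10}
$$

Use $2M$ boxes, grouped into $M\asymp n^{1+1/k}$ pairs, and let $u=cM^{-\beta/D}$. For each pair $j$, independently draw $(m_j,\upsilon_j)$ as above and an independent uniform sign $\sigma_j$.

- The first box has reset mass $m_j/(2M)$, with $b=u\sigma_jh_j$ and $f=\chi\sigma_j\upsilon_j/4$.
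- The second box has reset mass $(2-m_j)/(2M)$, with $b=f=0$.

The reset law is uniform within each box. Let $\bar u\asymp u$ be the average of $\tanh(\gamma uh_j/\tau)$ over its box. Then
$$
\chi\Theta=\frac{\bar u}{8M}\sum_jm_j\upsilon_j.
$$
By (10) and the law of large numbers, $\chi\Theta>cM^{-\beta/D}$ with probability tending to one.

Each pair has mass exactly $1/M$. So the numbers of observations in the pairs have the same law for both values of $\chi$. Given which pair each observation falls in, the pairs are independent. Suppose one pair has $n_1$ observations in its first box and $n_2$ in its second. Up to a constant factor, its likelihood is
$$
\mathbb E\Big[m^{n_1}(2-m)^{n_2}\prod_{i\le n_1}\Big(1+\sigma\big(uh(s_i)e_i+\chi\upsilon q_i/4\big)\Big)\Big].
$$
Expand the product. After averaging over $\sigma$, only terms with an even number of nonconstant factors remain. A term depends on $\chi$ only if it contains an odd number of factors $\chi\upsilon$. Such a term requires $n_1\ge2$, and is a multiple of $\mathbb E[\upsilon m^{n_1}(2-m)^{n_2}]$. By (10), it vanishes when $n_1+n_2\le k+1$.

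The two data laws therefore agree unless some pair receives at least $k+2$ observations. That event has probability at most $n^{k+2}/M^{k+1}=O(n^{-1/k})$. ∎

### C.3 Proof of Theorem 4.3(b)

Take $\rho$ uniform, labels that are fair coin flips, and $b=u\sum_{j\le M}\sigma_jh_j$. Flipping $\sigma_j$ changes the response on box $j$ by at least $cu/M$ in $L^1(\rho)$. It changes the law of the $n$ observations $(s_0,e)$ by at most $Cnu^2/M$ in Kullback–Leibler divergence.

If $nu^2/M$ is a sufficiently small constant, no test identifies a uniformly random $\sigma_j$ with probability above $3/4$. Summing over the boxes, as in Assouad's lemma (Tsybakov, 2009), gives expected error at least $cu$.

In the bounded-norm model, take $M\asymp\sqrt n$ and $u=cM^{-1/2}$. In the $\beta$-smooth model, take $M\asymp n^{D/(2\beta+D)}$ and $u=cM^{-\beta/D}$. ∎

## Appendix D. Supporting Results

**Lemma D.1 (Response calculus).** *Assume A.*

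*(i) There is $\Gamma\ge1$ for which all $F^i_s$ and $G^i_\omega$ are regular.*

*(ii) Suppose $\gamma<1$, and let $\lambda=(1-\gamma)/(4R)$. Let $|\cdot|_*$ be the maximum norm in which coordinates with $i\ge1$ are multiplied by $\lambda$. If $\|z\|_\infty,\|z'\|_\infty\le R$, then $\gamma|F_s(z)-F_s(z')|_*\le\frac{1+\gamma}2|z-z'|_*$.*

*(iii) Identities (1) and (2) hold, $\|Z\|_\infty\le R$, and for $d\ge1$ the gradient $\nabla\Phi$ is bounded and Lipschitz.*

*Proof.* (i) Consider complex arguments with real parts in $[-R-1,R+1]$ and imaginary parts in $[-1,1]$. There, $\sum_a\pi_{\rm ref}(a\mid s)e^{z_{a0}}$ has real part at least $e^{-R-1}\cos1$. All the functions in question are therefore holomorphic and uniformly bounded on this set. Cauchy's estimate and polarization give $\|D^kf\|\le Ck^k\le Ce^kk!$.

(ii) We have $|F^0_s(z)-F^0_s(z')|\le|z-z'|_*$ and $\|\pi_z-\pi_{z'}\|_1\le2|z-z'|_*$. For $i\ge1$, it follows that
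$$
\lambda|F^i_s(z)-F^i_s(z')|\le(1+2\lambda R)|z-z'|_*.
$$
Finally, $\gamma(1+2\lambda R)\le(1+\gamma)/2$.

(iii) By the chain rule, iterating $Z\mapsto U+\gamma\mathbf PF(Z)$ from $U$ produces the soft value iterates and their derivatives in $x$. These are bounded by $R$. The episodic recursion terminates. The discounted recursion converges uniformly by (ii), which justifies differentiating the limit. In both cases $Z$ is a Lipschitz function of $U$, and hence of $x$.

A change of measure gives (2) for $i=0$. Differentiating it, with $\partial_i\log\pi_x=\partial_iQ-\partial_iV$, gives the other cases. The right side of (2) is bounded and Lipschitz in $x$. ∎

**Lemma D.2 (Covariance concentration).** *Let $\psi_1,\dots,\psi_n$ be i.i.d. in a separable Hilbert space, with $\|\psi_j\|^2\le1/\Lambda$ and $n\,\mathbb E\psi_j\otimes\psi_j\preceq C_0\,\mathrm{Id}$. If $\Lambda$ exceeds a constant depending on $C_0$, then*
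$$
\mathbb P\Big(\Big\|\sum_j(\psi_j\otimes\psi_j-\mathbb E\psi_j\otimes\psi_j)\Big\|_{\rm op}>\tfrac12\Big)\le8(n+1)e^{-c\Lambda}.
$$

*Proof.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). It applies to independent centered symmetric matrices with $\|S_j\|\le u$ and $\sum_j\mathbb ES_j^2\preceq\Sigma$. For $t\ge\|\Sigma\|^{1/2}+u/3$, it gives
$$
\mathbb P\Big(\Big\|\sum_jS_j\Big\|\ge t\Big)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+ut/3}\Big).
$$
Take $S_j=\psi_j\otimes\psi_j-\mathbb E\psi_j\otimes\psi_j$, $u=1/\Lambda$ and $t=1/2$. Let $\Sigma$ be $\sum_j\mathbb ES_j^2$ plus $\Lambda^{-1}$ times a rank-one projection. Then $1/\Lambda\le\|\Sigma\|\le(C_0+1)/\Lambda$ and $\operatorname{tr}\Sigma\le(n+1)/\Lambda$. This proves the bound in finite dimension. Increasing finite-rank projections extend it to the Hilbert space. ∎

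**Lemma D.3 (Features for Hölder functions).** *For each $\beta>0$ there is a feature map on $[0,1]^D$ with $\|\varphi\|\le1$ such that*
$$
\mathcal K(g,t)\le C_{\beta,D}\log^{3/2}(e/t)\;t^{\min\{1,2\beta/D\}}\qquad\text{for }\|g\|_{C^\beta}\le1,\ 0<t\le1.
$$

*Proof.* Let $p$ be the number of monomials of degree less than $\beta$. For each dyadic cube at each level $j\ge0$, include these monomials in the cube's rescaled coordinates. Set them to zero outside the cube, and multiply them by $1/(2\sqrt p\,(j+1))$. Then $\|\varphi\|^2\le\sum_j1/(4(j+1)^2)\le1$.

Let $g_j$ be the piecewise Taylor approximation of $g$ at level $j$, and let $g_{-1}=0$. Then $\|g-g_j\|_\infty\le C2^{-j\beta}$. On each level-$j$ cube, $g_j-g_{j-1}$ is a polynomial with coefficients of size $O(2^{-j\beta})$ in the rescaled coordinates. Summing these differences represents $g_j$ as $\langle\theta,\varphi\rangle$ with
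$$
\|\theta\|^2\le C\sum_{i\le j}(i+1)^22^{i(D-2\beta)}.
$$
Choose $j$ with $2^{jD}\asymp t^{-2}$. ∎
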